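# Global Stabilization of Nondegenerate Angle-constrained Circular Formations using Discontinuous Bearing-only Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers $n\ge3$ single integrators in the plane, each of which senses only the directions of its two neighbors in a ring. The target is any polygon with prescribed angles and no three consecutive vertices collinear. For general $n$, only local stabilization has been available. We construct a bounded, memoryless, time-invariant control law under which the target is attained from every initial formation with distinct neighbors. Convergence is exponential or in finite time according to one parameter, and neighbors never collide. The agents share a sense of rotation but have no common frame and do not communicate. The law is designed offline from the target angles and has jumps. The results hold for all its Carathéodory solutions. Collisions between non-neighbors are excluded only for small initial errors.

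## I. Introduction

The strength of a result in distributed formation control depends on two things: how little information the agents need, and how large a set of initial formations is covered.

As to information, we work in the setting of Zhao, Lin, Peng, Chen and Lee [1]. The agents form a ring. Each one measures the bearings of its two neighbors in its own frame, and the angle between these bearings is prescribed. There is no range measurement, position estimation or communication.

As to initial formations, global convergence in this setting was proved for triangles by Basiri, Bishop and Jensfelt [2] and reported for quadrilaterals by Bishop [3]. For arbitrary $n$, the main theorem of [1] gives local exponential or finite-time stability of targets without consecutive collinear agents. A signum version [4] is also local. Both papers exclude collisions by taking the initial error small in a way that depends on the initial distances.

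Later work on large formations uses more information. The almost global bearing-only laws of [5] require bearing rigidity and a common or synchronized orientation. The angle-only laws of [6] require angle rigidity. Almost global convergence without a common frame is obtained in [7] for triangulated formations with relative position measurements, and in [8] on any connected graph with relative positions and communication. To our knowledge, no global result is known in the setting of [1] for $n\ge5$.

We prove a global version of the main theorem of [1], for every $n$ and every target admitted there. Convex, non-convex and self-intersecting polygons are all covered. The initial formation only needs distinct neighbors. It may be collinear, mirrored, or have the wrong angle sum. Neighbors never collide, and the convergence time scale and the distance traveled are bounded in terms of the initial edge lengths.

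A new control law is needed, because mirror images of the target are equilibria of the law in [1]. Our law has jumps and uses signed angles. Section V shows that neither a locally Lipschitz law nor a reflection-symmetric law can give the same result. As in [1], bearings are mathematical directions, and we assume that they remain measurable when three agents line up. Our gains are very conservative, and no practical convergence speed is claimed.

The bisector direction and the exponent that switches between the two convergence rates come from [2] and [1]. Ordering agents into a cascade is a familiar device in formations with leaders [9]. A ring has no leader, so we create a reference edge whose endpoints move away from each other and whose direction therefore changes very slowly.

Section II describes the problem and the law. Section III collects estimates, and Section IV proves global stability. Section V treats the motion in the plane. Section VI gives examples, and Section VII concludes.

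## II. Problem Formulation

We identify the plane with $\mathbb C$ and write $\iota$ for the imaginary unit. Indices are taken modulo $n$, so edge $0$ is edge $n$. The symbol $\equiv$ means equality modulo $2\pi$. Angles defined modulo $2\pi$ are represented in $(-\pi,\pi]$ unless another arc is indicated. We set $\operatorname{sgn}0=1$, and $\|\cdot\|$ is the maximum norm. Relations involving time derivatives hold almost everywhere.

### A. Angle-constrained Target Formation

Agent $i$ has position $z_i$. Write $z_{i+1}-z_i=\ell_ig_i$ with $\ell_i\ge0$ and $g_i=e^{\iota\phi_i}$, where $\phi_i$ is real and continuous in time. A formation is *admissible* if all $\ell_i>0$. Its perimeter is $\rho=\sum_i\ell_i$.

The angle $\theta_i$ at agent $i$ is defined by $g_i=-e^{\iota\theta_i}g_{i-1}$, and its target value is $\theta_i^*$. We use the turning angles and the errors
$$\kappa_i\equiv\theta_i-\pi,\qquad \kappa_i^*\equiv\theta_i^*-\pi,\qquad \delta_i\equiv\theta_i-\theta_i^* .$$
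The error $\cos\theta_i-\cos\theta_i^*$ used in [1] is at most $|\delta_i|$ in magnitude. Our hypothesis on the target is that of [1].

**Assumption 1.** The target angles are realized by an admissible formation, and $\theta_i^*\notin\{0,\pi\}$ for all $i$.

Thus $0<|\kappa_i^*|<\pi$, $\sum_i\kappa_i^*\equiv0$ and $\sum_i\delta_i\equiv0$. Put $p_i=\operatorname{Im}(\dot z_i/g_i)$ and $q_i=\operatorname{Im}(\dot z_i/g_{i-1})$. Then
$$\dot\ell_i+\iota\ell_i\dot\phi_i=\frac{\dot z_{i+1}-\dot z_i}{g_i},\qquad \ell_i\dot\phi_i=q_{i+1}-p_i,\qquad \dot\delta_i=\dot\phi_i-\dot\phi_{i-1}. \tag{1}$$

We may start the numbering at any agent. We may reverse the numbering, which replaces $\kappa_i^*$ by $-\kappa_{1-i}^*$. We may also count all angles clockwise, which replaces $\kappa_i^*$ by $-\kappa_i^*$. Let $K_j=\kappa_1^*+\dots+\kappa_j^*$.

**Lemma 1.** Under Assumption 1, these choices can be made so that, for some $1\le m\le n-2$,
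$$0<K_j\le\pi\quad(1\le j\le m),\qquad K_{m+1}>\pi, \tag{2}$$
and at least one of the following holds:

(A) $\kappa_k^*>0$ for some $k$ with $m+2\le k\le n-1$;

(B) $K_j+\kappa_n^*>0$ for all $j$ with $2\le j\le m$.

*Proof.* Up to a rotation, $0,K_1,\dots,K_{n-1}$ are arguments of the edges of a target formation. If they lay in an interval of length $\pi$, the edges would lie in a closed half-plane. Since the edges sum to zero, they would all be parallel, contrary to Assumption 1. Hence some block of at most $n-1$ consecutive $\kappa_i^*$ has a sum of magnitude greater than $\pi$. Take a shortest such block, put it first and make its sum positive. Minimality gives (2).

Suppose (2) holds but (A) and (B) fail. Then $\kappa_{m+2}^*,\dots,\kappa_n^*$ are all negative. Since $K_n\equiv0$ and $K_n<K_{m+1}<2\pi$, we have $K_n\le0$. So these negative terms sum to less than $-\pi$.

In that case change all signs, extend the resulting positive run backward as far as possible, and start the numbering at its first term. Now (2) holds for a new $m$, with $\kappa_1^*,\dots,\kappa_{m+1}^*>0$. If (A) and (B) fail again, the sequence ends with a negative run of sum less than $-\pi$, and $-\kappa_n^*>\kappa_1^*$. Reverse the numbering. The new sequence begins with a positive run of sum greater than $\pi$, and its first term exceeds the magnitude of its last term. Thus (2) and (B) hold. ∎

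Fix such a numbering. We call $1,\dots,m$ the *base agents* and $m+1,\dots,n-1$ the *followers*.

### B. Proposed Control Law

For $\psi>0$ and $j\le m$, let
$$\alpha_j=K_j-4(j-1)\psi,\qquad Q_j=\pi-\alpha_j+\psi .$$
Fix $\psi$ so small that, for all $j\le m$,
$$\begin{gathered}\alpha_j>4\psi,\qquad K_{m+1}-\pi\ge4m\psi,\qquad 2\psi<|\kappa_n^*|<\pi-2\psi,\\ Q_j<\pi+\kappa_n^*\quad\text{whenever } K_j+\kappa_n^*>0 .\end{gathered} \tag{3}$$
Then $\psi<\pi/4$, $\alpha_j<\pi$ and $\psi<Q_j<\pi-3\psi$. Set $Q_i=0$ for $i>m$. Let $\Delta_i$ be the distance on the circle from $\delta_i$ to the arc $[0,Q_i]$.

Let $a\in(0,1]$ and let $h>0$ be small. The gains are
$$v_i=h^{11i}\ \ (1\le i\le n),\qquad d_{m+1}=h^5v_n,\qquad d_j=d_{j+1}^{\,n+2}\ \ (1\le j\le m).$$
The speed of agent $i$ is set by
$$u_i=\begin{cases}v_i\Delta_i^a+d_i\chi_i(\delta_i),&2\le i\le m,\\ v_i\Delta_i^a,&\text{otherwise.}\end{cases} \tag{4}$$
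Here $\chi_i$ equals $1$ on $[h^2,Q_i]$, decreases linearly to $0$ on $[Q_i,Q_i+h]$, and vanishes elsewhere.

Let $\tau(x)=\max\{0,1-|x|/\psi\}$. Let $f$ be the continuous odd function that vanishes on $[0,h]$, is linear on $[h,2h]$, and is the identity on $[2h,\pi]$. Define angles $\gamma_i$ and numbers $s_i$ by
$$\begin{aligned}
\gamma_i&\equiv-\alpha_i-\delta_i,& s_i&=\operatorname{sgn}(\gamma_i)\,\tau(\gamma_i) &&(i\le m),\\
\gamma_i&\equiv\pi-f(\delta_i),& s_i&=\operatorname{sgn}\delta_i &&(m<i<n),\\
&& s_n&=\operatorname{sgn}(\kappa_n)\,\tau(\kappa_n)+\tau(\kappa_n-\pi).
\end{aligned}$$
The control law is
$$\begin{aligned}\dot z_i&=u_i\left[e^{\iota\gamma_i}g_i+\iota h^5s_i\,(g_i+g_{i-1})\right]\quad(1\le i\le n-1),\\ \dot z_n&=-u_n\,(1+\iota h^4s_n)\,g_n .\end{aligned} \tag{5}$$
A *solution* is a Carathéodory solution: a locally absolutely continuous curve of admissible formations that satisfies (5) almost everywhere. Uniqueness is not needed.

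**Remark 1.** Each line of (5) has the form $\dot z_i=F_i(\theta_i)g_i$. It can therefore be evaluated in an arbitrarily rotated local frame.

**Remark 2.** Agents $n$ and $1$ move almost directly away from each other, so edge $0$ turns slowly. Each follower corrects its angle and dominates its successor. Base agents promptly correct negative errors, while their errors in $[0,Q_i]$ are removed by the motion of later agents. The small term $d_i\chi_i$ rules out equilibria at which such positive errors add up to a multiple of $2\pi$.

## III. Preliminary Results

Assumption 1 is in force from now on. The symbols $c,C>0$ and the constants in $O(\cdot)$ depend only on the target and $\psi$. Constants $C_h$ may also depend on $h$ and $a$. We take $h$ below a threshold that depends only on the target and $\psi$. In particular,
$$|\dot z_i|\le2u_i,\qquad u_i\le5v_i,\qquad |\dot\rho|\le1 .$$

Define $\beta_i=\kappa_i^*-\alpha_i$ for $i\le m$, and $\beta_i=\kappa_i^*-\pi\operatorname{sgn}\kappa_i^*$ for $i>m$. Then $\beta_1=0$ and $0<|\beta_i|<\pi$ for $i\ge2$. By (2) and (3),
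$$4\psi-\alpha_j\le\beta_{j+1}<0\qquad(1\le j\le m). \tag{6}$$

For $i\le n-1$, the *cut* is the value of $\delta_i$ at which $\gamma_i=0$. It is $b_i=2\pi-\alpha_i$ for a base agent and $b_i=\pi$ for a follower. We call $(Q_i,b_i]$ the *upper arc* and $(b_i,2\pi)$ the *lower arc*.

**Lemma 2.** The law (5) has the following properties.

(i) For $i\le n-1$, $\dot z_i=u_i(e^{\iota\beta_i}+O(h))g_{i-1}$, with $O(h^5)$ in place of $O(h)$ if $i\le m$. Moreover,
$$q_i\operatorname{sgn}\beta_i\ge cu_i \tag{7}$$
for $2\le i\le n-1$, and also for $i=n$ if $|\delta_n|\le h^{1/4}$. In particular, $q_{j+1}\le-cu_{j+1}$ for $1\le j\le m$.

(ii) For $i\le n-1$, $p_i\ge ch^5u_i$ on the upper arc and $p_i\le-ch^5u_i$ on the lower arc. If $\Delta_i\ge h^5$, then $u_{i+1}\le Ch^6u_i$ and $\ell_i|\dot\phi_i|\ge ch^5u_i$. In that case $\dot\phi_i<0$ on the upper arc and $\dot\phi_i>0$ on the lower arc.

(iii) If $j\le m$ and $\Delta_j\le h^{1/4}$, then $s_j=0$ and $p_j=-u_j\sin(\alpha_j+\delta_j)$.

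(iv) Let $i\le n-1$ and $\Delta_i\le h^{1/4}$. If $i=n-1$, assume also $|\delta_n|\le h^{1/4}$. Then, for a constant $M_i=O(1)$,
$$\dot\ell_i+M_i\ell_i\dot\phi_i\ge c\,(u_i+u_{i+1}). \tag{8}$$

(v) Always $|\dot\phi_0|\le h^4\dot\ell_0/\ell_0$. If $s_1=0$, then $\dot\ell_0=u_1+u_n$ and $\ell_0\dot\phi_0=h^4s_nu_n$.

*Proof.* Parts (i), (iii) and (v) follow by substituting $g_i=e^{\iota\kappa_i}g_{i-1}$ in (5) and using $|f(\delta)-\delta|\le h$.

For (ii), write
$$p_i=u_i\left[\sin\gamma_i+h^5s_i(1+\cos\kappa_i)\right].$$
On each arc, both terms have the stated sign or vanish. The first is bounded away from zero except near the cut and, for a follower, near $\delta_i=0$. Near those points $|s_i|(1+\cos\kappa_i)\ge c$, since $\kappa_i$ is near $\beta_i$ or $\kappa_i^*$. If $\Delta_i\ge h^5$, then $u_i\ge h^5v_i$, whereas $u_{i+1}\le5h^{11}v_i$. The remaining claims follow from (1).

For (iv), by (1) it suffices to find a real-linear functional $L$ with $L(1)>0$, $L(\dot z_{i+1}/g_i)\ge cu_{i+1}$ and $L(-\dot z_i/g_i)\ge cu_i$. For $i\le m$, take $L(w)=\operatorname{Im}(e^{\iota(\alpha_i-2\psi)}w)$. Then $L(1)>0$, and $L(e^{\iota\beta_{i+1}})>0$ by (6). Also $L(-e^{\iota\gamma_i})=\sin(\delta_i+2\psi)\ge c$, because $Q_i<\pi-3\psi$. For a follower, $-e^{\iota\gamma_i}=1+O(h^{1/4})$, and we take $L(w)=\operatorname{Re}(e^{-\iota\beta_{i+1}/2}w)$. ∎

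**Lemma 3.** Let $1\le i\le n-1$ and $h^5\le\omega\le h^{1/4}$. On a time interval, let $x_{i-1},x_i$ differ from $\phi_{i-1},\phi_i$ by constants, with $x_i-x_{i-1}\equiv\delta_i$ and $|x_{i-1}|\le\omega$. Each of the following inequalities, once true, remains true on that interval:

(a) $x_i\ge-2\omega$;

(b) $x_i\le Q_i+2\omega$;

(c) $x_i\le2\omega$, provided $i\le m$ and $4\omega<h^2$.

*Proof.* By Lemma 2(ii), $\dot x_i>0$ when $x_i\in(-3\omega,-2\omega)$, and $\dot x_i<0$ when $x_i\in(Q_i+2\omega,Q_i+3\omega)$. In case (c), $x_i\in(2\omega,3\omega)$ gives $0<\delta_i<h^2$. Then $u_i=0$ and $\ell_i\dot x_i=q_{i+1}\le0$. ∎

**Lemma 4.** Let $1\le i\le n-1$, and let $\phi_i$ stay in an interval of length $\omega$ during $[t_1,t_2]$. Put $D_l=\int_{t_1}^{t_2}u_l\,dt$.

(i) If $\omega\le h^{1/4}$ and (7) holds for agent $i+1$, then $D_{i+1}\le C(D_i+\omega\ell_i(t_1))$.

(ii) If $\omega\le h^{1/4}$ and $p_i\le-cu_i$, then $D_i\le C(D_{i+1}+\omega\ell_i(t_1))$.

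(iii) If $\omega\le2\pi$ and (8) holds, then
$$\ell_i(t_2)\ge c\,(\ell_i(t_1)+D_i),\qquad c\int_{t_1}^{t_2}\frac{u_i}{\ell_i}\,dt\le C+\log\frac{\ell_i(t_2)}{\ell_i(t_1)} .$$

*Proof.* Integrate $\ell_i\dot\phi_i$ by parts, using the primitive $\phi_i-\phi_i(t_2)$. By (1),
$$\Big|\int_{t_1}^{t_2}(q_{i+1}-p_i)\,dt\Big|\le\omega\big(\ell_i(t_1)+2D_i+2D_{i+1}\big).$$
Since $\omega$ is small, (i) and (ii) follow. For (iii), apply (8) to the derivatives of $\ell_ie^{M_i\phi_i}$ and $\log\ell_i+M_i\phi_i$, and integrate. ∎

## IV. Stability Analysis

### A. Basic Stability Analysis

**Lemma 5.** From every admissible formation there is a solution, and every maximal solution is defined on $[0,\infty)$. In particular, neighbors never collide.

*Proof. Step 1: local existence.* The law jumps only at the cuts, at $\delta_i=h^2$ for $2\le i\le m$, and at $\kappa_n=0$. By (5), both $p_i$ and $q_i$ drop when $\theta_i$ increases through any of these points.

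Fix a formation, and let $\mathcal J$ be the set of agents that are at a jump. Denote their drops by $2\hat p_i,2\hat q_i>0$, and put $\hat p_i=\hat q_i=0$ for $i\notin\mathcal J$. Select a side $\sigma_i=\pm1$ of each jump. With the corresponding one-sided values,
$$\dot\theta_i=r_i+\frac{\hat p_i\sigma_i-\hat q_{i+1}\sigma_{i+1}}{\ell_i}+\frac{\hat q_i\sigma_i-\hat p_{i-1}\sigma_{i-1}}{\ell_{i-1}},$$
where $r_i$ does not depend on $\sigma$. We seek a selection with $\sigma_i\dot\theta_i>0$ for all $i\in\mathcal J$.

If $1\in\mathcal J$, then $\hat p_1=\hat q_1\ge ch^5v_1>\max\{\hat q_2,\hat p_n\}$. So $\sigma_1=\operatorname{sgn}r_1$ works whatever the other signs are.

On $\mathcal J\setminus\{1\}$ we then have $\dot\theta=r'+A\sigma$. The matrix $A$ is tridiagonal with positive diagonal, and opposite off-diagonal entries are both negative or both zero. Hence $\Lambda A$ is symmetric for some positive diagonal $\Lambda$. Choose signs that maximize $\sigma^T\Lambda r'+\frac12\sigma^T\Lambda A\sigma$. Flipping $\sigma_i$ cannot increase this quantity, which gives $\sigma_i\dot\theta_i\ge A_{ii}>0$.

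Extend the selected branches continuously and apply Peano's theorem. The resulting curve immediately enters the selected sides, so it solves (5) for a short time.

*Step 2: no collision of neighbors.* Consider a solution on $[0,T)$ with $T<\infty$. Velocities are bounded, so by Step 1 it can be continued if every $\ell_i$ is bounded away from zero. This holds for $\ell_0$ by Lemma 2(v).

Suppose it holds for $\ell_{i-1}$, where $1\le i\le n-1$. Then $\phi_{i-1}$ and $\phi_0$ are Lipschitz. Choose $t_1$ so that each has variation less than $h^5$ on $[t_1,T)$.

Assume first that $\Delta_i>h^5$ throughout $[t_1,T)$. Represent $\delta_i$ in $(Q_i,2\pi)$. Lemma 2(ii) gives
$$\frac{d}{dt}|\delta_i-b_i|\ge|\dot\phi_i|-|\dot\phi_{i-1}| .$$
This includes almost every time at which $\delta_i=b_i$, since there $\dot\phi_i=\dot\phi_{i-1}$. Thus $\phi_i$ has finite variation. As $|\dot\ell_i|\le Cu_i\le Ch^{-5}\ell_i|\dot\phi_i|$, the function $\log\ell_i$ is bounded.

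Otherwise $\Delta_i(t_2)\le h^5$ for some $t_2\in[t_1,T)$. Lemma 2(ii) gives $\dot\Delta_i\le|\dot\phi_{i-1}|$ whenever $h^5<\Delta_i<h$. Hence $\Delta_i\le2h^5$ on $[t_2,T)$, and $\phi_i$ is bounded. If $i\le n-2$, then (8) bounds $\ell_i$ from below.

It remains to treat $i=n-1$ in this last situation. On $[t_2,T)$, the angle $\kappa_n$ stays within $O(h^5)$ of $\kappa_n(t_2)$, and
$$-\dot z_{n-1}/g_{n-1}=u_{n-1}(1+O(h^5)),\qquad \dot z_n/g_{n-1}=-u_n(1+\iota h^4s_n)e^{\iota\kappa_n}.$$
If $\cos\kappa_n(t_2)\le-1/2$, then $\dot\ell_{n-1}\ge0$. If not, then $|\kappa_n|<3\pi/4$ throughout, and
$$-q_n\operatorname{sgn}\kappa_n=u_n\big(|\sin\kappa_n|+h^4\tau(\kappa_n)\cos\kappa_n\big)\ge h^4u_n/2 .$$
It follows that $\dot\ell_{n-1}-4h^{-4}\operatorname{sgn}(\kappa_n)\,\ell_{n-1}\dot\phi_{n-1}\ge(1-Ch)u_{n-1}\ge0$. Therefore
$$\frac{d}{dt}\big(\log\ell_{n-1}+4h^{-4}|\kappa_n|\big)\ge-4h^{-4}|\dot\phi_0| ,$$
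and $\ell_{n-1}$ is again bounded from below. ∎

We next prove convergence from a set that places no restriction on the edge lengths:
$$\mathcal U=\{\,\|\delta\|\le h^{1/2},\ \ |\delta_j|\le h^{5/2}\text{ for all }j\le m\,\}.$$

**Lemma 6.** Suppose a solution is in $\mathcal U$ at time $t_0$. Put $\rho_0=\rho(t_0)$ and $\epsilon_0=\|\delta(t_0)\|$. Then $\ell_i(t)\ge c\,\ell_i(t_0)$ for all $i$ and $t\ge t_0$, and
$$\int_{t_0}^\infty\sum_iu_i\,dt\le C_h\rho_0\epsilon_0 .$$
If $a=1$, then $\|\delta(t)\|\le C_h\epsilon_0e^{-(t-t_0)/(C_h\rho_0)}$ for $t\ge t_0$. If $a<1$, then $\delta(t)=0$ for $t\ge t_0+C_h\rho_0\epsilon_0^{1-a}$.

*Proof.* Let $x_0=0$ and $x_i=\delta_1+\dots+\delta_i$. Define
$$W_J=\max_{1\le i\le J}|x_i|/i,\qquad W=W_{n-1}.$$

*Step 1: invariance.* Work first on the maximal interval from $t_0$ on which $\|\delta\|<h^{1/4}$. There $\delta_n=-x_{n-1}$ and $W\le\|\delta\|\le2nW$. Also $s_1=s_n=0$, so $\dot\phi_0=0$ and $\dot x_i=\dot\phi_i$.

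Successive use of Lemma 3(a),(c) gives $x_j=O(h^{5/2})$ for $j\le m$. Hence a base agent with $\delta_j\ge0$ is at rest, and $u_i=v_i|\delta_i|^a$ in every other case.

Suppose that $J=n-1$ or that agent $J+1$ is at rest. Let $i$ attain $W_J>0$. Then $\delta_i\operatorname{sgn}x_i\ge W_J$ and $u_{i+1}\le Cv_{i+1}W_J^a$. If $i>m$ or $x_i<0$, the bound on $p_i$ in Lemma 2(ii) gives
$$\ell_i\frac{d}{dt}|x_i|\le-ch^5v_iW_J^a . \tag{9}$$
Otherwise agent $i$ is at rest and $\ell_i\dot x_i=q_{i+1}\le0$. Thus $W$ is nonincreasing, and the interval is $[t_0,\infty)$. Lemmas 2(v) and 4(iii) give the lower bounds on the lengths.

*Step 2: distance traveled.* Fix $t\ge t_0$. Let $T_0=t$ and $T_{m+1}=\infty$. For $1\le j\le m$, let $T_j$ be the first time not before $T_{j-1}$ at which $x_j\le0$, or $\infty$ if there is none. By induction, $x_j\le0$ after $T_j$, because $x_j>0\ge x_{j-1}$ implies $\dot x_j\le0$.

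Consider a nonempty interval $[T_{j-1},T_j)$. If $j\le m$, agent $j$ is at rest there, and we put $J=j-1$. If $j=m+1$, put $J=n-1$. When $J\ge1$, inequality (9) applies to every maximizing index. With $\lambda=\ell_1+\dots+\ell_J$, we obtain
$$\tfrac14\dot\lambda\le\sum_{i=1}^{J+1}u_i\le CW_J^a\le-C_h\lambda\dot W_J .$$
So $\lambda\le C_h\rho(T_{j-1})$, and the integrals of $u_1,\dots,u_{J+1}$ over the interval are at most $C_h\rho(T_{j-1})W(t)$. This bound is trivial when $J=0$.

Lemma 4(i), with $\omega=2nW(t)$, extends the bound successively to $u_{J+2},\dots,u_n$. In particular, $\rho$ grows by at most a factor $C_h$ on the interval. Combining the at most $m+1$ intervals, first for $t=t_0$ and then for any $t\ge t_0$, gives
$$Y(t):=\int_t^\infty\sum_iu_i\le C_h\rho_0W(t). \tag{10}$$

*Step 3: rates.* The errors sum to zero, so one of them is at most $-\|\delta\|/n$. Hence $-\dot Y\ge W^a/C_h$, and (10) gives $\dot Y\le-(Y/\rho_0)^a/C_h$.

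For $a<1$, it follows that $Y$, and hence $W$, vanishes within the stated time. For $a=1$, $Y$ decays exponentially. Monotonicity of $W$ gives $\rho_0W(t+\rho_0)\le C_hY(t)$, which completes the proof. ∎

### B. Global Exponential and Finite-time Stability Analysis

For an admissible initial formation, put $\Theta=\rho(0)^2/\ell_n(0)$.

**Theorem 1.** Under Assumption 1, there is $h_0>0$ such that for every $h\in(0,h_0)$ and $a\in(0,1]$ the following holds with a constant $\Gamma$ independent of the initial formation. From every admissible initial formation, (5) has a Carathéodory solution. Every maximal such solution is defined and admissible for all $t\ge0$, and satisfies
$$\begin{aligned}&\|\delta(t)\|\le\Gamma\,\|\delta(0)\|\,e^{-t/(\Gamma\Theta)}&&\text{if }a=1,\\ &\delta(t)=0\quad\text{for all }t\ge\Gamma\Theta\|\delta(0)\|^{1-a}&&\text{if }a<1 .\end{aligned}$$
If $\|\delta(0)\|\le h^{5/2}$, then $\Theta$ may be replaced by $\rho(0)$.

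*Proof.* Existence is Lemma 5. Steps 1–6 show that every solution visits $\mathcal U$ by time $C_h\Theta$. Step 7 deduces the rates.

*Step 1: a long window in which edge $0$ hardly turns.* Let $R=1/d_1$ and $N=n(n+4)$. Since $R$ is a fixed power of $1/h$, we may assume $hN\log R\le1/2$. For $t\ge\rho(0)$, every edge satisfies $\ell_i(t)\le\rho(t)/2\le t$.

Consider the windows $[R^{Nk}\rho(0),R^{N(k+1)}\rho(0)]$, $k\ge0$. If $\phi_0$ has variation greater than $h^3$ on each of the first $k$ windows, Lemma 2(v) gives
$$kh^3\le h^4\Big(kN\log R+\log\frac{\rho(0)}{\ell_0(0)}\Big).$$
Thus $k\le2h\log(\rho(0)/\ell_0(0))$. Consequently, $\phi_0$ has variation at most $h^3$ on some window that ends by time $R^N\Theta$.

Fix that window, and suppose the solution does not visit $\mathcal U$ in it. Choose real functions $x_0,\dots,x_{n-1}$ that differ from $\phi_0,\dots,\phi_{n-1}$ by constants and satisfy
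$$|x_0|\le h^3,\qquad x_i-x_{i-1}\equiv\delta_i .$$
Each $x_i$ with $i\ge1$ may still be shifted by a multiple of $2\pi$.

Call edge $i$ *settled* at a given time if, from then to the end of the window, $x_i=O(h^3)$ when $i\le m$ and $x_i=O(h)$ when $i>m$. We prove the following claim for $1\le j\le n-1$.

> If edges $0,\dots,j-1$ are settled at time $T/R$, and $R^{n+3}T$ lies in the window, then edge $j$ is settled at time $R^{n+3}T$.

By the choice of $N$, the claim settles all edges within the window. The solution is then in $\mathcal U$, which is the desired contradiction.

*Step 2: reduction to a persistent positive error.* Let $\omega=h^3$ if $j\le m$, and $\omega=h$ otherwise. We first show that $\Delta_j=O(\omega)$ at some time in $[T/R,T]$.

We may assume $\Delta_j\ge h^5$ on this whole interval. By Lemma 2(i),(ii),
$$\dot z_{j+1}-\dot z_j=-u_j\,(w+O(\omega)),\qquad w=e^{\iota\beta_j}g_{j-1}(T).$$
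Moreover, $\int_{T/R}^Tu_j\ge h^5v_jT/2\ge h^{-3}\ell_j(T/R)$. Hence $g_j(T)=-w+O(\omega)$. At time $T$ this means $\delta_j=\pi-\alpha_j+O(\omega)$ for a base agent and $\delta_j=O(\omega)$ for a follower, as required.

After a shift of $x_j$, Lemma 3(a),(b) gives
$$-C\omega\le x_j\le Q_j+C\omega \tag{11}$$
from time $T$ to the end of the window. This settles edge $j$ if $j>m$. If $j\le m$ and $\delta_j\le0$ at some time in $[T,R^{n+3}T]$, Lemma 3(c) settles edge $j$. It remains to exclude the case
$$j\le m,\qquad 0<\delta_j\le Q_j+Ch^3\quad\text{throughout }[T,R^{n+3}T]. \tag{12}$$
In Steps 3–6 we assume (12) and consider only times in this interval.

*Step 3: agents $1,\dots,n-1$ are slow on average.* Write $D_i(t)=\int_T^tu_i$ and $d=d_{j+1}$.

When $x_j>Q_j-\psi/2$, Lemma 2(i),(iii) gives $\ell_j\dot x_j\le-c(u_j+u_{j+1})$. Such times therefore form an initial interval, possibly empty. On it, $\dot\ell_j\le-C\ell_j\dot x_j$, so $\ell_j\le CT$ and $\int u_j\le CT$. After it, $\Delta_j=0$ and $u_j\le d_j$. Thus $D_j(t)\le Cd_jt$ for $t\ge RT$.

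For $1\le i<j$, Lemma 2(iii) gives $p_i\le-cu_i$. Lemma 4(ii) then yields $D_i(t)\le Cd_jt$ for $t\ge RT$.

For $j<i\le n-1$, call agent $i$ *quiet* if
$$-h^5<\delta_i<h^2\quad(i\le m),\qquad |\delta_i|<h^5\quad(i>m).$$
By (4), such an agent has $u_i\ge d/2$ whenever it is not quiet. Call a time *quiet* if all of the agents $j+1,\dots,n-1$ are quiet.

Fix $i$ with $j\le i\le n-2$. Let $H$ be a positive $2\pi$-periodic $C^1$ function equal to $\exp(-Mx\operatorname{sgn}\beta_{i+1})$ for $x\in[-1,\pi]$, where $M$ is a large constant. If agents $j+1,\dots,i$ are quiet, then $x_i\in[-1,\pi]$ modulo $2\pi$. By (1) and (7),
$$\frac{d}{dt}\big(\ell_iH(x_i)\big)\le H(x_i)\big[(2+2M)u_i+(2-cM)u_{i+1}\big]\le Cu_i-cu_{i+1}.$$
At all other times this derivative is at most $C$, and $\sum_{l=j+1}^iu_l\ge d/2$. So at all times
$$\frac{d}{dt}\big(\ell_iH(x_i)\big)\le-cu_{i+1}+\frac Cd\sum_{l=j}^iu_l .$$
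Integration gives $D_{i+1}\le C\big(T+d^{-1}\sum_{l=j}^iD_l\big)$. Apply this at most $n-2$ times and use $d_j=d^{n+2}$. For $t\ge RT$ we obtain
$$\sum_{i=1}^{n-1}D_i(t)\le Cd^4t,\qquad \sum_{i=1}^{n-2}\ell_i(t)\le Cd^4t . \tag{13}$$
The non-quiet times in $[T,t]$ thus have measure at most $Cd^3t$. In particular, every interval $[t,(1+h^2)t]$ with $t\ge RT$ contains a quiet time.

*Step 4: agent $n$ moves far away and turns edge $0$.* Suppose $|\delta_n|\le h^3$ at a quiet time. Then $\delta_j+\dots+\delta_m\equiv O(h^3)$. This sum lies in $(-1,\pi)$, and each term is at least $-h^5$. Hence every error is $O(h^3)$ and the solution is in $\mathcal U$, contrary to assumption.

So $u_n\ge h^3v_n\ge d$ at every quiet time. Since $s_1=0$ by Lemma 2(iii), it follows that $\ell_0(t)\ge dt/2$ for $t\ge RT$. The edges sum to zero, so (13) gives $|\ell_0g_0+\ell_{n-1}g_{n-1}|\le Cd^3\ell_0$. Therefore
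$$\kappa_n\equiv\pi+O(d^3)\qquad\text{for all }t\ge RT .$$
For these times, $u_n\ge cv_n$ and $s_n\ge1/2$. Also $\ell_0\le Cv_nt$ by (13). Lemma 2(v) gives
$$\dot x_0\ge ch^4/t . \tag{14}$$

Let $E=\pi+\kappa_n^*\in(0,2\pi)$. Since $x_{n-1}-x_0\equiv-\delta_n$, at quiet times $t\ge RT$ we have
$$x_i\equiv x_0+E+O(h^5)\qquad(m\le i\le n-1). \tag{15}$$
Together with (11), this gives $x_j=E+O(h^2)$ at these times. As $E$ and $Q_j$ do not depend on $h$, we conclude that $E\le Q_j$. By (3),
$$K_j+\kappa_n^*\le0,\qquad E\le Q_j-\psi,\qquad \alpha_j+E\le\pi-4(j-1)\psi . \tag{16}$$

*Step 5: from quiet times to all times.* By (16), the initial interval of Step 3 ends before $2RT$. After that, $u_j=0$ if $j=1$. If $j\ge2$, then $u_j\le d_j$, with equality at quiet times, and Lemma 4(iii) gives $\ell_j\ge cd_jt$ for $t\ge R^2T$. Since $q_{j+1}\le0$, in both cases
$$\dot x_j\le C/t\qquad(t\ge R^2T).$$

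Choose a quiet time $t_1\in[2R^2T,3R^2T]$, and let $I=[t_1,R^nt_1]$. Each $t\in I$ has a quiet time within a factor $1+h^2$ on either side. The one-sided bound on $\dot x_j$ then gives $x_j=E+O(h^2)$ throughout $I$. Hence $p_j\le-cu_j$ on $I$: this is trivial for $j=1$, and follows from (16) and Lemma 2(iii) for $j\ge2$.

Shift the remaining $x_i$ so that $x_i(t_1)=E+O(h^2)$. We show by induction on $i=j+1,\dots,m$ that, on $I$,
$$\delta_i<h^2,\qquad x_i=E+O(h^2),\qquad p_i\le-cu_i . \tag{17}$$
When $0<\delta_i<h^2$, agent $i$ is at rest and $\dot\delta_i=q_{i+1}/\ell_i+p_{i-1}/\ell_{i-1}\le0$. So the first inequality persists from $t_1$. Lemma 3(a), applied to $x_{i-1}-E$ and $x_i-E$, gives the lower bound on $x_i$. Lemma 2(iii) gives the last inequality.

For the followers, Lemma 3(a),(b) gives $x_i=E+O(h^2)$ in the same way. Then $|\delta_i|\le h$, so $f(\delta_i)=0$ and
$$|p_i|\le2h^5u_i\quad\text{on }I\qquad(m<i\le n-1). \tag{18}$$

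*Step 6: the other edges cannot keep up with edge $0$.* Each interval $I_r=[R^{r-1}t_1,R^rt_1]$, $1\le r\le n$, contains quiet times $t'$ and $t''\ge2t'$. By (14) and (15),
$$x_i(t'')-x_i(t')\ge ch^4\qquad(m\le i\le n-1). \tag{19}$$

Suppose $j=1$. Agent $1$ is at rest. By (17), so is any base agent that attains $\max_{1\le i\le m}x_i$. This maximum is therefore nonincreasing on $I$. At the quiet time $t'$ it is at most $x_m(t')+nh^5$. This contradicts (19) for $i=m$.

Suppose $j\ge2$. Then (B) fails by (16), so (A) holds. By (7), some $k$ with $m+2\le k\le n-1$ has $q_k\le0$. We show by induction that
$$\int_{I_{i-m}}u_i\,dt\ge h^{5(i-m)}t_1\qquad(m+1\le i\le k-1). \tag{20}$$
Since $u_j=d_j$ on $I$, we have $\int_{I_1}u_j\ge t_1$. Lemma 4(ii), applied to edges $j,\dots,m$ with $\omega=Ch^2$, gives $\int_{I_1}u_{m+1}\ge ct_1$. This proves (20) for $i=m+1$.

Assume (20) for some $i\le k-1$. Lemma 4(iii) gives
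$$ch^{5(i-m)}t_1\le\ell_i\le R^nt_1\quad\text{on }I_{i-m+1}.$$
Take $t',t''$ in this interval. The ratio of the two bounds is at most a fixed power of $1/h$. By (18) and Lemma 4(iii),
$$\int_{t'}^{t''}\frac{|p_i|}{\ell_i}\,dt\le Ch^5\log(1/h).$$
Now (1) and (19) force
$$\int_{t'}^{t''}\frac{q_{i+1}}{\ell_i}\,dt\ge ch^4 .$$
For $i<k-1$, this proves (20) for $i+1$. For $i=k-1$, it contradicts $q_k\le0$. Thus (12) is impossible, and the claim of Step 1 is proved.

*Step 7: rates.* If $\|\delta(0)\|\le h^{5/2}$, apply Lemma 6 with $t_0=0$ and note that $\rho(0)\le\Theta$.

Otherwise the solution visits $\mathcal U$ at some time $t_0\le C_h\Theta$, and $\rho(t_0)\le C_h\Theta$. In this case $\|\delta(t)\|\le\pi\le C_h\|\delta(0)\|$ for all $t$. Lemma 6, applied at $t_0$, gives both estimates. ∎

## V. Formation Behaviors in the Plane

Convergence of the angles does not by itself prevent the formation from growing forever or collapsing in the limit. The next result excludes both.

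**Theorem 2.** Under the hypotheses of Theorem 1, and with $\Gamma$ enlarged if necessary, every maximal solution satisfies
$$\sum_{i=1}^n\int_0^\infty|\dot z_i|\,dt\le\Gamma\Theta\|\delta(0)\|,\qquad \inf_{t\ge0}\,\min_i\ell_i(t)>0 .$$
It converges to an admissible formation with the target angles. If in addition
$$\Gamma\Theta\|\delta(0)\|<\min_{j\ne k}|z_j(0)-z_k(0)|,$$
then no two agents ever meet. As before, $\Theta$ may be replaced by $\rho(0)$ if $\|\delta(0)\|\le h^{5/2}$.

*Proof.* Take $t_0$ as in Step 7. The distance traveled before $t_0$ is at most $Ct_0\le C_h\Theta\|\delta(0)\|$, and the edge lengths are positive and continuous on $[0,t_0]$. Lemma 6 gives both bounds after $t_0$. Paths of finite length converge, and the limit has the target angles by Theorem 1. Two agents can meet only after traveling a total distance at least equal to their initial separation. ∎

Two features of (5) are forced by the problem. The first is an instance of a classical topological obstruction [10]. The second is also noted in [8].

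**Proposition 1.** Under Assumption 1, the conclusion of Theorem 1 fails for every time-invariant law that is locally Lipschitz on the admissible formations. It also fails for every law that commutes with reflections of the plane.

*Proof.* Start with distinct agents, and move $z_2$ once around a small circle centered at $z_1$. This is a loop of admissible formations along which $\theta_1$ winds once. A continuous flow preserves that winding number. But $\Theta$ is bounded on the loop, so the conclusion of Theorem 1 would give $|\delta_1|<1$ on the whole loop at some later time. This is impossible.

For the second statement, reflect a solution with zero error. The result is a solution whose angles remain $2\pi-\theta_i^*\ne\theta_i^*$. ∎

## VI. Examples

The two targets simulated in [1] illustrate the design. In both, count angles so that the turning angles are positive. Then (B) holds, and $\psi=1^\circ$ satisfies (3).

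For the five-pointed star with $36^\circ$ vertex angles, $\kappa_i^*=144^\circ$ and $m=1$. Agents $2,3,4$ are followers, and no term $d_i\chi_i$ is needed.

For the decagon with $144^\circ$ vertex angles, $\kappa_i^*=36^\circ$ and $m=5$. Agents $6,\dots,9$ are followers.

For sufficiently small $h$, Theorem 1 gives convergence to either target from every admissible formation. This includes starting the five agents as a convex pentagon, whose angle sum differs from that of the star.

## VII. Conclusion

Every angle-constrained circular target without three consecutive collinear agents can be globally stabilized by a memoryless law that uses signed local bearings. The law is discontinuous, and the result concerns its Carathéodory solutions. Convergence is exponential or in finite time, and neighbors do not collide.

We have not treated targets with straight angles, measurement noise, occlusion, or global collision avoidance between non-neighbors. Finding a global law with moderate gains also remains open.
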